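# Controlling Moments with a Single Coercive Stein Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel Stein discrepancy (KSD) compares a sample with a target distribution that is known only up to normalization. Kanagawa, Barp, Gretton and Mackey proved that, for dissipative targets and suitable kernels, a vanishing diffusion KSD forces $q$-Wasserstein convergence. We give a short and elementary proof of their theorem. One Stein function, which grows like $\|x\|_2^q$ and has mean zero under the target, yields both tightness and the convergence of moments. The argument treats all cases of the theorem together and uses fewer hypotheses. As a consequence, for a Student's $t$ target with $\nu>2$ degrees of freedom, the range in which the KSD characterizes $q$-Wasserstein convergence extends from $0<q<\nu-4$ to $0<q<\nu$.

## 1 Introduction

Suppose that we want an expectation $\mathbb E_P[f]$ under a distribution $P$ on $\mathbb R^d$ whose density is available only up to a constant factor. In practice one replaces $P$ by an approximation $Q$, such as the empirical measure of a Markov chain, and must then decide how far $\mathbb E_Q[f]$ can be trusted. Means and variances correspond to unbounded integrands, so weak convergence of the approximations is not enough.

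*Stein discrepancies* (Gorham and Mackey, 2015) assess $Q$ through test functions whose expectations under $P$ are known to vanish. When these functions come from a reproducing kernel Hilbert space (RKHS), the result is the *kernel Stein discrepancy* (KSD), which can be computed exactly for finitely supported $Q$ (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017). Liu et al. (2026) give a recent account of the subject.

Several works determine what a vanishing KSD implies. Gorham and Mackey (2017) obtained weak convergence for distantly dissipative targets, using a coercive Stein function to enforce tightness. Hodgkinson et al. (2020) showed on locally compact spaces that such a function, together with separation of the target, is sufficient. Barp et al. (2024) developed a general theory of separation and constructed KSDs that metrize weak convergence to $P$. Kanagawa et al. (2022, Theorem 3.1) then reached integrands of polynomial growth: for each $q>0$, they gave kernels whose KSD controls $q$-Wasserstein convergence. Their work has since been applied to Stein variational gradient descent (Banerjee et al., 2024).

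The proof of Kanagawa et al., which is the only one we know of, has two parts. The first enforces uniform integrability. For every $\varepsilon>0$, it constructs a Stein function lying above $\|x\|_2^q\,1\{\|x\|_2>r_\varepsilon\}-\varepsilon$. This requires a detailed analysis of a cutoff, followed by an RKHS approximation that preserves the inequality. Quadratically growing diffusion matrices need a separate, band-limited approximation (their Appendix B). The second part obtains weak convergence from the bounded separation theory of Barp et al. (2024, Theorems 6–9 and 14), whose conditions are checked kernel by kernel (their Appendix C.1).

This article shows that neither part is needed. The kernel already provides a Stein function $V$ that grows like $\|x\|_2^q$, and we use it twice. First, $\mathbb E_{Q_n}[V]$ stays bounded. This bounds the $q$th moments, and with that bound weak convergence follows directly from the definition of a universal kernel. Second, $\mathbb E_{Q_n}[V]$ converges to exactly $\mathbb E_P[V]=0$. By Fatou's lemma, no part of the $q$th moment can then escape to infinity. Beyond calculus and elementary integration theory, the proof uses only the sum and tilting rules for RKHSs, Prokhorov's theorem, and the uniqueness of Lebesgue measure.

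Section 2 recalls the diffusion KSD. Section 3 states and proves the theorem, records its converse, and identifies the ideas taken from earlier work. Section 4 treats a heavy-tailed example, and Section 5 concludes.

### Notation and definitions

We write $\mathcal P$ for the Borel probability measures on $\mathbb R^d$, and $\mathcal P_q$ for those with a finite $q$th moment. The Euclidean, operator and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm F}$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. A vector field $v$ has divergence $\langle\nabla,v\rangle$ and derivative matrix $(\nabla v)_{ji}=\partial_jv_i$. The negative part of a function $f$ is $f^-$.

Let $\mathcal C^1(\mathbb R^d)$ denote the continuously differentiable vector fields on $\mathbb R^d$. The subspace $\mathcal C^1_c(\mathbb R^d)$ consists of those with compact support, and $\mathcal C_0^1(\mathbb R^d)$ of those that vanish at infinity together with their first derivatives. We set
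$$\|h\|_{\mathcal C^1}=\sup_x\bigl(\|h(x)\|_2+\|\nabla h(x)\|_{\mathrm F}\bigr).$$
A matrix-valued kernel is *universal* if its RKHS is a dense subspace of $\mathcal C^1_0(\mathbb R^d)$ in this norm.

Fix $\tau>0$, and for $s\in\mathbb R$ let $w_s(x)=(\tau^2+\|x\|_2^2)^{s/2}$. Then $\nabla w_s(x)=s\,w_{s-2}(x)x$, $\|x\|_2\le w_1(x)$, and $w_s\le\tau^{s-t}w_t$ for $s\le t$. The letter $C$ denotes a finite constant, possibly different at each occurrence, that depends only on the target, the diffusion matrix and the kernel.

## 2 Diffusion kernel Stein discrepancies

Throughout, $P$ has a positive, continuously differentiable density $p$, and the *diffusion matrix* $m:\mathbb R^d\to\mathbb R^{d\times d}$ is continuously differentiable. The *diffusion Stein operator* (Gorham et al., 2019; Barp et al., 2019) acts on $v\in\mathcal C^1(\mathbb R^d)$ by
$$\mathcal Tv=\frac{\langle\nabla,pmv\rangle}{p}=2\langle b,v\rangle+\langle m,\nabla v\rangle,\qquad b_i=\frac1{2p}\sum_{j=1}^d\partial_j(p\,m_{ji}).\tag{1}$$
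For a continuously differentiable scalar function $\gamma$, the product rule gives
$$\mathcal T(\gamma v)=\gamma\,\mathcal Tv+\langle\nabla\gamma,mv\rangle.\tag{2}$$

**Definition 1** (Diffusion KSD). Let $K$ be a matrix-valued kernel with RKHS $\mathcal H_K\subset\mathcal C^1(\mathbb R^d)$. For $Q\in\mathcal P$, set
$$\mathrm{KSD}(Q)=\sup\bigl\{|\mathbb E_Q[\mathcal Tv]|:\ \|v\|_{\mathcal H_K}\le1,\ (\mathcal Tv)^-\in L^1(Q)\bigr\}\in[0,\infty].$$

Kanagawa et al. (2022) denote this quantity by $\mathrm{KSD}_{K_m,P}(Q)$, where $K_m(x,y)=m(x)K(x,y)m(y)^\top$. By homogeneity,
$$|\mathbb E_Q[\mathcal Tv]|\le\|v\|_{\mathcal H_K}\,\mathrm{KSD}(Q)\qquad\text{if }v\in\mathcal H_K\text{ and }(\mathcal Tv)^-\in L^1(Q).\tag{3}$$

## 3 KSD and $q$-Wasserstein convergence

### High-level overview of the results

Section 3.1 contains the whole proof of the main theorem (Theorem 3.1). It rests on two calculations with the product rule, one for each summand of the kernel. The linear summand provides the function $V$ (Lemma 3.1). The Stein functions from the universal summand grow no faster than $V$ (Lemma 3.2). Section 3.2 adds the converse implication (Corollary 3.1) and discusses related work.

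### 3.1 From KSD convergence to Wasserstein convergence

Fix $q\in(0,\infty)$ and a target $P\in\mathcal P_q$.

**Definition 2** ($q$-Wasserstein convergence). A function $f$ has *$q$-growth* if $f/w_q$ is bounded. For $(Q_n)_{n\ge1}\subset\mathcal P$, we write $Q_n\overset{L^q}{\to}P$ if $\mathbb E_{Q_n}[|f|]\to\mathbb E_P[|f|]$ for every continuous $f$ of $q$-growth.

This is convergence in the $q$-Wasserstein distance (Villani, 2003, Theorem 7.12). Our first two assumptions are those of Kanagawa et al. (2022). The third relaxes their requirement that $\alpha>\lambda_m(q+2)$ when $q_m=1$.

*Assumption 1* (Dissipativity). There are $\alpha>0$ and $\beta_0,\beta_1\ge0$ such that, for all $x$,
$$2\langle b(x),x\rangle+\operatorname{tr}m(x)\le-\alpha\|x\|_2^2+\beta_1\|x\|_2+\beta_0 .$$

*Assumption 2* (Growth). There are $\lambda_b,\lambda_m>0$, $c_m\ge0$ and $q_m\in\{0,1\}$ such that, for all $x$,
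$$\|b(x)\|_2\le\lambda_b(1+\|x\|_2),\qquad\|m(x)\|_{\mathrm{op}}\le\lambda_m\bigl(c_m+\|x\|_2^{q_m+1}\bigr).$$

*Assumption 3* (Admissible order). If $q_m=1$, then at least one of the following holds:

- (a) $\alpha>\lambda_m|q-2|$;
- (b) $q\le2$ and $\langle x,m(x)x\rangle\ge0$ for all $x$.

**Definition 3** (Kernel form). For a universal kernel $L_0$ and a number $s\ge q_m$, let
$$K(x,y)=w_{q-1}(x)\left(\frac{L_0(x,y)}{w_s(x)w_s(y)}+\frac{\tau^2+\langle x,y\rangle}{w_1(x)w_1(y)}\,\mathrm{Id}\right)w_{q-1}(y).$$

We abbreviate $t=q-1-s$. Adding two kernels adds their RKHSs, and tilting a kernel by a positive function multiplies its RKHS by that function (Aronszajn, 1950; Carmeli et al., 2010). Hence $\mathcal H_K$ consists of the fields
$$v(x)=w_t(x)h(x)+w_{q-2}(x)(\tau a+Ax),\qquad h\in\mathcal H_{L_0},\ a\in\mathbb R^d,\ A\in\mathbb R^{d\times d},\tag{4}$$
and $\|v\|_{\mathcal H_K}^2$ is the minimum of $\|h\|^2_{\mathcal H_{L_0}}+\|a\|_2^2+\|A\|_{\mathrm F}^2$ over such representations. In particular, we may define
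$$u(x)=-w_{q-2}(x)\,x\in\mathcal H_K,\qquad V=\mathcal Tu .$$

**Lemma 3.1** (A centered coercive function). *Under Assumptions 1–3, we have $\mathbb E_P[V]=0$, and there are $c,\eta>0$ such that $V+c\ge\eta\,w_q$.*

*Proof.* By (1) and (2),
$$\frac{V(x)}{w_q(x)}=-\frac{2\langle b(x),x\rangle+\operatorname{tr}m(x)}{w_2(x)}-(q-2)\frac{\langle x,m(x)x\rangle}{w_4(x)} .$$
Let $\|x\|_2\to\infty$. The first term has lower limit at least $\alpha$. The second term tends to zero if $q_m=0$. If $q_m=1$, it has lower limit at least $-\lambda_m|q-2|$, and it is nonnegative under Assumption 3(b). In every case $V/w_q$ has a positive lower limit. Since $V$ is continuous, this gives $c$ and $\eta$.

The same formula and Assumption 2 give $|V|\le Cw_q$ and $\|mu\|_2\le Cw_{q+1}$. Fix a smooth, compactly supported $\chi$ that equals $1$ near the origin, and let $\chi_R(x)=\chi(x/R)$. Then $\|\nabla\chi_R\|_2\le C/w_1$ uniformly in $R\ge1$. The divergence of the compactly supported field $pm\chi_Ru$ integrates to zero, so
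$$0=\mathbb E_P[\mathcal T(\chi_Ru)]=\mathbb E_P\bigl[\chi_RV+\langle\nabla\chi_R,mu\rangle\bigr].$$
The integrand is bounded in absolute value by $Cw_q\in L^1(P)$ and tends to $V$ pointwise as $R\to\infty$. Dominated convergence gives $\mathbb E_P[V]=0$. ∎

**Lemma 3.2** (Growth of the universal part). *Under Assumption 2, $|\mathcal T(w_th)|\le C\|h\|_{\mathcal C^1}\,w_q$ for every $h\in\mathcal C^1_0(\mathbb R^d)$.*

*Proof.* By (1) and (2),
$$\mathcal T(w_th)=w_t\bigl\{2\langle b,h\rangle+\langle m,\nabla h\rangle+t\,w_{-2}\langle x,mh\rangle\bigr\}.$$
Each term in braces has absolute value at most $C\|h\|_{\mathcal C^1}w_{1+q_m}$, and $t+1+q_m\le q$. ∎

**Theorem 3.1** (Vanishing KSD implies $q$-Wasserstein convergence). *Let $q\in(0,\infty)$ and $P\in\mathcal P_q$. Suppose that Assumptions 1–3 hold and that $m(x)$ is invertible for every $x$. Let $K$ be as in Definition 3. Then every sequence $(Q_n)_{n\ge1}\subset\mathcal P$ with $\mathrm{KSD}(Q_n)\to0$ satisfies $Q_n\overset{L^q}{\to}P$.*

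*Proof.* **Step 1: bounded moments.** By Lemma 3.1, $V$ is bounded below, so (3) applies to $u$ and gives
$$\mathbb E_{Q_n}[V]\longrightarrow0=\mathbb E_P[V].\tag{5}$$
Since $\eta w_q\le V+c$, after discarding finitely many terms we have $M=\sup_n\mathbb E_{Q_n}[w_q]<\infty$. As $q>0$, Markov's inequality shows that $(Q_n)$ is tight.

**Step 2: compactly supported fields.** Let $v\in\mathcal C_c^1(\mathbb R^d)$ and $\varepsilon>0$. By universality, there is $h\in\mathcal H_{L_0}$ with $\|v/w_t-h\|_{\mathcal C^1}\le\varepsilon$. Lemma 3.2 shows that $\mathcal T(w_th)\in L^1(Q_n)$ and that $|\mathcal Tv-\mathcal T(w_th)|\le C\varepsilon w_q$. Since $w_th\in\mathcal H_K$, (3) gives
$$|\mathbb E_{Q_n}[\mathcal Tv]|\le\|w_th\|_{\mathcal H_K}\,\mathrm{KSD}(Q_n)+CM\varepsilon .$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $\mathbb E_{Q_n}[\mathcal Tv]\to0$.

**Step 3: weak convergence.** By Prokhorov's theorem (Billingsley, 1999, Theorem 5.1), every subsequence of the tight sequence $(Q_n)$ has a further subsequence that converges weakly to some $Q\in\mathcal P$. We show that $Q=P$.

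Let $\psi$ be a smooth, compactly supported scalar function, and let $e\in\mathbb R^d$. The field $v=\psi\,(pm)^{-1}e$ lies in $\mathcal C_c^1(\mathbb R^d)$, and $\mathcal Tv=\langle e,\nabla\psi\rangle/p$ is bounded and continuous. Step 2 therefore gives
$$\int\langle e,\nabla\psi\rangle\,\mathrm d\mu=0,\qquad\text{where }\mathrm d\mu=\frac{\mathrm dQ}{p}.$$
The measure $\mu$ is finite on compact sets. Applied to the translates of $\psi$, the identity says that $r\mapsto\int\psi(x+re)\,\mathrm d\mu(x)$ has zero derivative. As $\psi$ and $e$ are arbitrary, $\mu$ is translation invariant. A translation-invariant Borel measure that is finite on compact sets is a multiple of Lebesgue measure (Rudin, 1987, Theorem 2.20). So $Q$ is a multiple of $P$, and $Q=P$ because both have mass one. Hence the whole sequence converges weakly to $P$.

**Step 4: moments.** Every continuous $g\ge0$ satisfies Fatou's inequality $\liminf_n\mathbb E_{Q_n}[g]\ge\mathbb E_P[g]$: apply weak convergence to $\min(g,k)$ and let $k\to\infty$. Now let $f$ be continuous and of $q$-growth. By Lemma 3.1, we may rescale $f$ so that $|f|\le V+c$. Take $g=V+c\pm|f|$. By (5), the contribution of $V+c$ cancels from the two sides, leaving
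$$\liminf_{n\to\infty}\mathbb E_{Q_n}[\pm|f|]\ge\mathbb E_P[\pm|f|].$$
The two signs together give $\mathbb E_{Q_n}[|f|]\to\mathbb E_P[|f|]$. ∎

*Remark 1.* Theorem 3.1 contains Theorem 3.1 of Kanagawa et al. (2022) in full. Their kernel is that of Definition 3, with one of two choices for the first summand.

- Their $L^{(1)}$, allowed when $q_m=0$, is the case $s=q+1$.
- Their $L^{(2)}$ is the case $s=q_m$ and $L_0=\ell\,\mathrm{Id}$, where $\ell(x,y)=\Phi(x-y)$ is a scalar $\mathcal C^1_0$-universal kernel with $\Phi\in\mathcal C^2$. Approximating one coordinate at a time shows that $\ell\,\mathrm{Id}$ is universal.

They assume $P\in\mathcal P_q$, Assumptions 1 and 2, and the invertibility of $m$. When $q_m=1$ they also assume $\alpha>\lambda_m(q+2)$, which implies Assumption 3(a). We have not used their remaining hypotheses: the bounds $\|m^{-1}(x)\|_{\mathrm{op}}=O(1)$ and $\|\langle\nabla,m(x)\rangle\|_2=O(\|x\|_2)$, the translation invariance of $\ell$, and the condition on the Fourier transform of $\Phi$.

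### 3.2 Equivalence of the two modes of convergence

The converse implication is due to Kanagawa et al. (2022, Proposition 3.2 and Corollary 3.3). For completeness, Appendix A proves it under the present hypotheses.

**Corollary 3.1** (KSD–Wasserstein equivalence). *In the setting of Theorem 3.1, suppose that $\partial_{x_i}\partial_{y_i}L_0(x,y)$ is continuous for each $i$. Then, for every sequence $(Q_n)_{n\ge1}\subset\mathcal P$, we have $\mathrm{KSD}(Q_n)\to0$ if and only if $Q_n\overset{L^q}{\to}P$.*

The continuity condition holds whenever $L_0(x,y)=\Phi(x-y)\,\mathrm{Id}$ with $\Phi\in\mathcal C^2$.

We end the section by tracing the ingredients of the proof to their sources. The field $u$ and the coercivity of $V$ appear in Kanagawa et al. (2022, Lemmas B.1 and D.2), and fields of this form go back to Gorham and Mackey (2017, Lemma 16). Deducing weak convergence from coercivity and the identification of limits is the scheme of Hodgkinson et al. (2020, Proposition 3). Step 3 is an elementary version of the separation argument of Barp et al. (2024, Theorem 3), which works with the distributional equation $\nabla Q=Q\,\nabla\log p$. Step 4 is the classical proof of the extended dominated convergence theorem (Pratt, 1960), applied to varying measures. Modeste and Dombry (2024) likewise obtain Wasserstein convergence from a kernel summand that detects moments, for kernels that are not Stein kernels.

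The new point is the use of the exact limit (5). Kanagawa et al. (2022, Appendix D) also give an argument based on coercivity, but it draws only a moment bound from the coercive function. It therefore needs a function of order $q+\theta$ with $\theta>0$, a faster-growing kernel, and $P\in\mathcal P_{q+\theta}$, and it does not yield their Theorem 3.1. With (5), order $q$ is enough.

## 4 Illustration: a heavy-tailed target

Let $P$ be the Student's $t$-distribution with $\nu>2$ degrees of freedom. Following Kanagawa et al. (2022, Section 4.2), take
$$p(x)\propto\bigl(1+\|x\|_2^2/\nu\bigr)^{-(\nu+d)/2},\qquad m(x)=\bigl(1+\|x\|_2^2/\nu\bigr)\,\mathrm{Id}.$$
Then $2b(x)=-(\nu+d-2)x/\nu$, and
$$2\langle b(x),x\rangle+\operatorname{tr}m(x)=-\frac{\nu-2}{\nu}\|x\|_2^2+d .$$
Assumptions 1 and 2 thus hold with $\alpha=(\nu-2)/\nu$, $\lambda_m=1/\nu$ and $q_m=1$.

The original condition $\alpha>\lambda_m(q+2)$ reads $q<\nu-4$. In contrast, Assumption 3(b) holds for $q\le2$, and Assumption 3(a) holds for $2<q<\nu$. Corollary 3.1 therefore applies to every $q\in(0,\nu)$. This range cannot be enlarged, since $P\in\mathcal P_q$ exactly when $q<\nu$.

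## 5 Discussion and conclusion

We have proved that the diffusion KSD controls $q$-Wasserstein convergence from two properties of its RKHS. The RKHS contains one field whose Stein function is centered and grows like $\|x\|_2^q$. It also approximates every compactly supported field, with an error in the Stein function that is a small multiple of $w_q$.

The argument relies on compactness and so gives no rate. The explicit bounds of Kanagawa et al. (2022, Section 3.2) are separate results, proved under additional assumptions on an associated diffusion process, and we have not reproved them.

## References

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68(3):337–404, 1950.

S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469, 2024.

A. Barp, F.-X. Briol, A. Duncan, M. Girolami, and L. Mackey. Minimum Stein discrepancy estimators. In *Advances in Neural Information Processing Systems*, 2019.

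A. Barp, C.-J. Simon-Gabriel, M. Girolami, and L. Mackey. Targeted separation and convergence with kernel discrepancies. *Journal of Machine Learning Research*, 25(378):1–50, 2024.

P. Billingsley. *Convergence of Probability Measures*. Wiley, 2nd edition, 1999.

C. Carmeli, E. De Vito, A. Toigo, and V. Umanità. Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications*, 8(1):19–61, 2010.

K. Chwialkowski, H. Strathmann, and A. Gretton. A kernel test of goodness of fit. In *International Conference on Machine Learning*, 2016.

J. Gorham, A. Duncan, S. Vollmer, and L. Mackey. Measuring sample quality with diffusions. *Annals of Applied Probability*, 29(5):2884–2928, 2019.

J. Gorham and L. Mackey. Measuring sample quality with Stein's method. In *Advances in Neural Information Processing Systems*, 2015.

J. Gorham and L. Mackey. Measuring sample quality with kernels. In *International Conference on Machine Learning*, 2017.

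L. Hodgkinson, R. Salomone, and F. Roosta. The reproducing Stein kernel approach for post-hoc corrected sampling. arXiv:2001.09266, 2020.

H. Kanagawa, A. Barp, A. Gretton, and L. Mackey. Controlling moments with kernel Stein discrepancies. arXiv:2211.05408, 2022. Numbering refers to the revised version.

Q. Liu, J. Lee, and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. In *International Conference on Machine Learning*, 2016.

Q. Liu, L. Mackey, and C. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467, 2026.

T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *Journal of Machine Learning Research*, 25, 2024.

J. W. Pratt. On interchanging limits and integrals. *Annals of Mathematical Statistics*, 31(1):74–77, 1960.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, 3rd edition, 1987.

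C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

## A Proof of Corollary 3.1: KSD–Wasserstein equivalence

By Theorem 3.1, it remains to show that $Q_n\overset{L^q}{\to}P$ implies $\mathrm{KSD}(Q_n)\to0$. Let $\mathcal B$ be the unit ball of $\mathcal H_K$, and set
$$\Delta(x,y)=\sup_{v\in\mathcal B}|\mathcal Tv(x)-\mathcal Tv(y)|.$$
As a supremum of continuous functions, $\Delta$ is lower semicontinuous and hence measurable.

**Growth and centering.** The inclusion $\mathcal H_{L_0}\subset\mathcal C_0^1(\mathbb R^d)$ has a closed graph, because convergence in either space implies pointwise convergence. Hence $\|h\|_{\mathcal C^1}\le C\|h\|_{\mathcal H_{L_0}}$. By (4), every $v\in\mathcal B$ then satisfies
$$\|v\|_2\le Cw_{q-1},\qquad\|\nabla v\|_{\mathrm F}\le Cw_{q-1-q_m}.$$
Assumption 2 now gives $|\mathcal Tv|\le Cw_q$ and $\|mv\|_2\le Cw_{q+1}$. These are the two bounds used in the cutoff argument of Lemma 3.1, so $\mathbb E_P[\mathcal Tv]=0$. The first bound also gives $\Delta(x,y)\le C\{w_q(x)+w_q(y)\}$.

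**Equicontinuity.** Fix indices $i$ and $j$. The functional $h\mapsto\partial_ih_j(y)$ is bounded on $\mathcal H_{L_0}$. Let $\xi_y$ be its Riesz representer. By the reproducing property, the $j$th component of $\xi_y$ is $x\mapsto\partial_{y_i}(L_0)_{jj}(x,y)$, and so
$$\langle\xi_x,\xi_y\rangle_{\mathcal H_{L_0}}=\partial_{x_i}\partial_{y_i}(L_0)_{jj}(x,y).$$
The right side is continuous, so $y\mapsto\xi_y$ is norm continuous. The first derivatives of the fields in the unit ball of $\mathcal H_{L_0}$ are therefore equicontinuous at each point. The fields themselves are uniformly bounded and uniformly Lipschitz. Since $b$ and $m$ are continuous, (1) and (4) show that $\Delta(x,y)\to0$ as $x\to y$.

**Conclusion.** Suppose that $Q_n\overset{L^q}{\to}P$. Then $Q_n\to P$ weakly and $\mathbb E_{Q_n}[w_q]\to\mathbb E_P[w_q]$, so we may assume that $Q_n\in\mathcal P_q$ for all $n$. By Skorokhod's representation theorem (Billingsley, 1999, Theorem 6.7), there are random vectors $X_n\sim Q_n$ and $X\sim P$ on one probability space with $X_n\to X$ almost surely. Fatou's lemma, applied to the nonnegative variables $C\{w_q(X_n)+w_q(X)\}-\Delta(X_n,X)$, gives $\mathbb E[\Delta(X_n,X)]\to0$. Therefore
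$$\mathrm{KSD}(Q_n)=\sup_{v\in\mathcal B}\bigl|\mathbb E[\mathcal Tv(X_n)-\mathcal Tv(X)]\bigr|\le\mathbb E[\Delta(X_n,X)]\longrightarrow0.\qquad∎$$
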